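# Realizing Parametric Minimum-Cost Curves by Networks with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions occur as the marginal cost of a minimum-cost flow when all demands are scaled by a common factor, edge costs are quadratic with nonnegative coefficients, and there are no capacities. For two-terminal networks with strictly convex costs, these are the nonnegative, continuous, strictly increasing, piecewise linear functions whose slope never exceeds a weighted average of the earlier slopes. If linear costs are also allowed, flat pieces become possible and one arithmetic obstruction appears: a flat piece between two pieces of extremal slope must have a rational ratio of endpoints. Planar acyclic networks suffice in both cases. Consequently, every multi-commodity routing game with nonnegative affine latencies and rational demands has the same equilibrium cost and optimal cost, at every scaling of its demands, as a planar two-terminal network. A curve with $L$ pieces can require $2^{\Omega(L)}$ edges with two terminals, whereas $\mathcal O(L^2)$ edges suffice with several sources.

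**Keywords:** parametric flow • network synthesis • Wardrop equilibrium • Braess paradox • Dehn invariant

## 1. Introduction

Let $G=(V,E)$ be a directed graph with $m$ edges and incidence matrix $\mathbf\Gamma$, and let $\mathbf q$ be a feasible demand vector. Throughout the paper, edges have no capacities and have costs $F_e(x)=\frac12a_ex^2+b_ex$ with real coefficients $a_e,b_e\ge0$. The optimal value

$$\Phi(\lambda)=\min\Big\{\sum_{e\in E}F_e(x_e)\ \Big|\ \mathbf{\Gamma x}=\lambda\mathbf q,\ \mathbf x\ge0\Big\}\tag{1}$$

is a convex and differentiable function of $\lambda\ge0$. We call $c=\Phi'$ the *cost curve* of the network. If $\mathbf q$ sends one unit from $s$ to $t$, we speak of an *$s$-$t$ network*. Then $c(\lambda)$ is the travel time in a Wardrop equilibrium with demand $\lambda$ and latencies $a_ex+b_e$ (Beckmann et al. [1]).

Klimm and Warode [12] compute the optimal flows for all $\lambda$, even when the edge costs are piecewise quadratic. In their setting, a whole network behaves like a single edge, since both have a piecewise linear marginal cost. Their nested Braess graphs also show that the optimal flow can have exponentially many breakpoints when the edge costs have none. This raises the question of whether breakpoints in the input are needed at all. *Which piecewise quadratic edges can be replaced by a network of quadratic edges?* In traffic terms, which functions of the demand can be equilibrium travel times under affine latencies?

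Series and parallel compositions of quadratic edges produce only concave cost curves. The problem is therefore to determine where, and by how much, the slope of a cost curve can increase.

### 1.1. Our Results

A *curve* is a continuous, nondecreasing, piecewise linear function $c:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with finitely many breakpoints. Its *pieces* are the maximal intervals on which it is affine. Its *mean resistance* is the weighted average of slopes

$$R(\lambda):=\frac2{\lambda^2}\int_0^\lambda\xi\,c'(\xi)\,\mathrm d\xi .\tag{2}$$

We call $c$ *admissible* if

$$c'(\lambda)\le R(\lambda)\quad\text{for all }\lambda>0\text{ that are not breakpoints.}\tag{3}$$

A piece of a nonconstant admissible curve is *flat* if $c'=0$ on it, *tight* if $c'=R$ on it, and *free* otherwise. The curve is *commensurable* if $\lambda_2/\lambda_1\in\mathbb Q$ for every flat piece $[\lambda_1,\lambda_2]$ that lies between two tight pieces. Constant curves count as commensurable.

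Table 1 gives the answer to our question. In the first two rows, the realizing network can be chosen planar and acyclic.

**Table 1.** Cost curves of uncapacitated networks with $b_e\ge0$, and the number of edges needed for $L$ pieces.

| Networks | The cost curves are exactly | Edges in the worst case |
|---|---|---|
| $s$-$t$, all $a_e>0$ | admissible curves with positive slopes (Theorem 1) | $2^{\Omega(L)}$ (Theorem 4) |
| $s$-$t$, all $a_e\ge0$ | admissible, commensurable curves (Theorem 2) | $2^{\Omega(L)}$ (Theorem 4) |
| real demand vectors, all $a_e\ge0$ | admissible curves (Theorem 3) | $\mathcal O(L^2)$ (Theorem 3) |

The rationality condition holds even though the cost coefficients are arbitrary real numbers. It is an instance of Dehn's obstruction to cutting one rectangle into rectangles that reassemble into another, and we show that it is the only obstruction besides (3).

The necessary conditions extend to multi-commodity flows and to nonatomic congestion games with nonnegative affine latencies. If such a game has rational demands or strictly increasing latencies, then some planar $s$-$t$ network has exactly the same price of anarchy at every $\lambda$ (Corollary 1). We also characterize the sets of demand levels at which selfish routing can be optimal (Corollary 2).

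### 1.2. Related Work

Earlier work establishes properties that cost curves must have. Hall [11] proves monotonicity, and the sensitivity bound of Englert et al. [9] gives $c'(\lambda)\le c(\lambda)/\lambda$ for affine latencies. Closest to our work, Cominetti et al. [6] show for $s$-$t$ networks that $c$ is piecewise linear, and they describe the price of anarchy between breakpoints. Inequality (3) is equivalent to a sign condition on the constant term in their formula for the optimal social cost, so we do not claim its necessity as new. Verbree and Cherukuri [16] show that an increase in slope certifies Braess' paradox [3]. Wang et al. [17] study the price of anarchy when several demands vary independently. To our knowledge, the converse statements, the commensurability condition, and the size lower bound are new.

Roughgarden [13] shows that simple networks attain the worst price of anarchy at a single demand. Cominetti et al. [7] represent any congestion game on a network with one source and one sink by restricting the paths that each commodity may use. Corollary 1 needs no path restrictions and covers a whole ray of demands, but it preserves only total costs.

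Our question has a classical analogue in circuit theory. Brune [5] realizes all rational positive-real impedances using transformers, and Bott and Duffin [2] remove the transformers at the price of a larger circuit. Lemma 3 below similarly replaces a transformer of rational ratio by an ordinary network. Its graph generalizes the Braess graph and resembles the graphs of Roughgarden [14]. We nest it as Klimm and Warode [12] nest the Braess graph. The invariant in Section 4.1 is due to Dehn [8], and the correspondence between electrical flows and rectangle tilings is developed by Brooks et al. [4].

## 2. Preliminaries

For a curve $c$, let $\beta(\lambda):=c(\lambda)-\lambda R(\lambda)$. Differentiating (2) gives

$$(\lambda^2R)'=2\lambda c',\qquad R'=\tfrac2\lambda(c'-R),\qquad\beta'=R-c'.\tag{4}$$

On an interval where $c$ has slope $\alpha$, the quantity $\lambda^2(R(\lambda)-\alpha)$ is therefore constant. Thus (3), and also equality in (3), holds either throughout a piece or nowhere on it. We use the words flat, tight, and free for subintervals of pieces as well.

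On the first piece, $R=c'$ and $\beta=c(0)$. If $c$ is admissible, then $R$ is nonincreasing and $\beta$ is nonnegative and nondecreasing. If $c$ is also nonconstant, its first slope is positive, so $R>0$ everywhere. Two tight pieces are never adjacent, since they would have the same slope.

We prove the necessary conditions in a setting more general than (1). An *instance* consists of a nonempty polyhedron $Y\subseteq\mathbb R^m_{\ge0}$ and a function $F(\mathbf x)=\frac12\mathbf x^\top\mathbf{Ax}+\mathbf b^\top\mathbf x$, where $\mathbf A=\operatorname{diag}(a_e)$ and $a_e,b_e\ge0$. Its value function is $\Phi(\lambda)=\min\{F(\mathbf x)\mid\mathbf x\in\lambda Y\}$. For (1), $Y$ is the set of flows with demand $\mathbf q$. For multi-commodity flows and congestion games, $Y$ is the set of total load vectors at $\lambda=1$. In each case, rational demands make $Y$ a rational polyhedron.

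**Lemma 1.** *For every instance, $c=\Phi'$ exists and is an admissible curve. Every optimal solution $\mathbf x$ for $\lambda>0$ satisfies*

$$\mathbf x^\top\mathbf{Ax}=\lambda^2R(\lambda)\quad\text{and}\quad\mathbf b^\top\mathbf x=\lambda\beta(\lambda).\tag{5}$$

*Moreover, $\mathbb R_{\ge0}$ is covered by finitely many closed intervals, on each of which an optimal solution can be chosen affine in $\lambda$.*

**Proof.** Write $Y=\{\mathbf y\mid\mathbf{Dy}\ge\mathbf d\}$. Then $\Phi(\lambda)=\min\{F(\mathbf x)\mid\mathbf{Dx}\ge\lambda\mathbf d\}$, where both sides vanish for $\lambda=0$. The minimum is attained (Frank and Wolfe [10]), and $\Phi$ is convex.

For each complementarity pattern, the parameters $\lambda\ge0$, solutions, and multipliers satisfying the Karush-Kuhn-Tucker conditions form a polyhedron. Its projection to the $\lambda$-axis is a closed interval, over which the polyhedron contains a segment or a ray. This proves the last claim and shows that $\Phi$ is continuous and piecewise quadratic.

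Let $\mathbf x$ be optimal for $\lambda>0$. Then $\Phi(\mu)\le F(\mu\mathbf x/\lambda)$ for all $\mu$, with equality at $\mu=\lambda$. A convex function touched from above by a smooth function is differentiable at the point of contact. Hence $\lambda c(\lambda)=\mathbf x^\top\mathbf{Ax}+\mathbf b^\top\mathbf x\ge0$, and $c$ is a curve. Integration by parts gives $\mathbf x^\top\mathbf{Ax}=2(\lambda c(\lambda)-\Phi(\lambda))=\lambda^2R(\lambda)$, and (5) follows. Comparing second derivatives at the point of contact gives (3). □

The next lemma explains the two extreme types of pieces. On a flat piece, the flow on edges with $a_e>0$ stands still. On a tight piece, it grows in proportion to the demand.

**Lemma 2.** *Consider an instance with a nonconstant cost curve.*

i. *Let $\mathbf x^1,\mathbf x^2$ be optimal for $\lambda_1\le\lambda_2$. If $c(\lambda_1)=c(\lambda_2)$, then $\mathbf{Ax}^1=\mathbf{Ax}^2$.*

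ii. *Let $\lambda>0$ belong to a tight piece, and let $\lambda\mathbf y$ be optimal for $\lambda$. Then $\tilde{\mathbf y}^\top\mathbf{Ay}=R(\lambda)$ for every $\tilde{\mathbf y}$ in the affine hull of the smallest face of $Y$ containing $\mathbf y$.*

**Proof.** In (i), $\Phi$ is affine on $[\lambda_1,\lambda_2]$, so

$$\Phi\big(\tfrac{\lambda_1+\lambda_2}2\big)\le F\big(\tfrac{\mathbf x^1+\mathbf x^2}2\big)=\Phi\big(\tfrac{\lambda_1+\lambda_2}2\big)-\tfrac18(\mathbf x^1-\mathbf x^2)^\top\mathbf A(\mathbf x^1-\mathbf x^2).$$

The last term must vanish, which proves (i).

In (ii), $R$ and $\beta$ are constant on the piece by (4). By (5), $\Phi(\mu)=\frac12R\mu^2+\beta\mu=F(\mu\mathbf y)$ for every $\mu>0$ in the piece, so $\mu\mathbf y$ is optimal. As $\mathbf y$ lies in the relative interior of its face, $(\tilde{\mathbf y}-\mathbf y)^\top(\mu\mathbf{Ay}+\mathbf b)=0$. Using two values of $\mu$, we obtain $\tilde{\mathbf y}^\top\mathbf{Ay}=\mathbf y^\top\mathbf{Ay}=R(\lambda)$. □

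### 2.1. Problem Statement and Variants

We study the following inverse of the parametric flow problem.

COST CURVE SYNTHESIS

GIVEN: a curve $c$;
FIND: an $s$-$t$ network with coefficients $a_e,b_e\ge0$ and cost curve $c$, if one exists.

In the *strict* variant, all $a_e$ must be positive. In a second variant, any real demand vector may be used. We allow parallel edges, which can be removed by subdivision.

**Example 1.** For $0<\kappa<1$, consider

$$c_\kappa(\lambda)=\begin{cases}\lambda&0\le\lambda\le1,\\1&1\le\lambda\le1/\kappa,\\\kappa^2\lambda+1-\kappa&\lambda\ge1/\kappa.\end{cases}$$

Since $R(1/\kappa)=\kappa^2$, its pieces are tight, flat, and tight. It is easy to realize with two sources. Take an edge $(v,t)$ of marginal cost $x$, and let $v$ supply $\kappa\lambda$. A second source supplies $(1-\kappa)\lambda$ and has an edge of cost zero to $v$ and an edge of marginal cost $1$ to $t$. During the flat piece, the first source pushes the second off the edge $(v,t)$.

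For $\kappa=\frac12$, the same curve arises from the Braess graph with marginal costs $\frac x2$ and $\frac12$ on the outer edges and $0$ on the middle edge. Theorem 2 will show that $c_\kappa$ is the cost curve of an $s$-$t$ network if and only if $\kappa$ is rational.

### 2.2. Outline and Organization of the Paper

Section 3 introduces the main construction and solves the strict variant. Section 4 treats $s$-$t$ networks that may contain linear edges. Section 5 turns to several sources and commodities, and Section 6 proves the lower bound on the number of edges.

## 3. Synthesis with Strictly Convex Costs

A *block* is an acyclic $s$-$t$ network in which every edge lies on an $s$-$t$ path and which has a plane drawing with $s$ and $t$ on the outer face. It is *strict* if all $a_e$ are positive. A curve is *(strictly) realizable* if it is the cost curve of a (strict) block.

### 3.1. Composing Blocks

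Three elementary operations preserve both realizability and strict realizability.

- *Scaling.* For $h,w>0$, replacing each pair $(a_e,b_e)$ by $(ha_e/w,hb_e)$ turns $c(\lambda)$ into $h\,c(\lambda/w)$.
- *Series composition.* The cost curves add.
- *Parallel composition.* The graphs of the curves add horizontally: if $c_1(\lambda_1)=c_2(\lambda_2)$, then the new curve has this value at $\lambda_1+\lambda_2$.

We need a fourth operation. It offers two routes through a shared resource, where the second route uses only $\kappa$ units of the resource per unit of flow.

**Lemma 3.** *Let $\Phi_0,\Phi_1,\Phi_2$ be value functions of blocks, and let $\kappa\in(0,1)$ be rational. Then*

$$\Phi(\lambda)=\min\{\Phi_0(u+\kappa v)+\Phi_1(u)+\Phi_2(v)\mid u,v\ge0,\ u+v=\lambda\}\tag{6}$$

*is the value function of a block. This block is strict if the three given blocks are.*

**Proof.** Write $\kappa=k/p$ with integers $0<k<p$. We build a graph on $\mathbb Z^2$ with $s=(0,0)$ and $t=(p,k)$. Its edges are *diagonal*, *down*, or *right* steps, with displacements $(1,1)$, $(0,-1)$, and $(1,0)$. For $\xi\in[0,1)$, let $d(\xi)$ be the diagonal edge with tail $(\lfloor p\xi\rfloor,\lfloor k\xi\rfloor)$.

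For $\xi\in[0,\frac1p)$, consider the edges $d(\xi),d(\xi+\frac1p),\dots,d(\xi+\frac{p-1}p)$. The first starts at $s$ and the last ends at $t$. From one tail to the next, the first coordinate grows by exactly one and the second by at most one. Hence down edges complete the sequence to an $s$-$t$ path $P_\xi$, which has $p$ diagonal and $p-k$ down edges.

For $\xi\in[0,\frac1k)$, consider the edges $d(\xi),d(\xi+\frac1k),\dots,d(\xi+\frac{k-1}k)$. The second coordinates of their tails are $0,\dots,k-1$, and the first coordinates are strictly increasing in $\{0,\dots,p-1\}$. Hence right edges complete the sequence to an $s$-$t$ path $Q_\xi$, which has $k$ diagonal and $p-k$ right edges.

Let $\mathbf y^1$ and $\mathbf y^2$ be the unit flows obtained by averaging $P_\xi$ and $Q_\xi$ uniformly over their respective ranges of $\xi$. If $e$ is diagonal and the set $d^{-1}(e)$ has length $\ell$, then $y^1_e=p\ell$ and $y^2_e=k\ell$. Thus $y_e^2=\kappa y_e^1$ on *every* diagonal edge.

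Put $w_e=y^1_e$ on diagonal and down edges and $w_e=y^2_e$ on right edges, and keep the edges with $w_e>0$. The weights of the three classes sum to $p$, $p-k$, and $p-k$. Give the edges of these classes the costs

$$\frac{w_e}p\,\Phi_0\Big(\frac{x}{w_e}\Big),\qquad\frac{w_e}{p-k}\,\Phi_1\Big(\frac x{w_e}\Big),\qquad\frac{w_e}{p-k}\,\Phi_2\Big(\frac x{w_e}\Big),$$

respectively. The flow $u\mathbf y^1+v\mathbf y^2$ then costs exactly $\Phi_0(u+\kappa v)+\Phi_1(u)+\Phi_2(v)$.

Conversely, take any $s$-$t$ flow of value $\lambda$. Let its totals on the three classes be $pz$, $(p-k)u$, and $(p-k)v$. The flow-weighted sum of all displacements is $\lambda(p,k)$, so

$$pz+(p-k)v=p\lambda\quad\text{and}\quad pz-(p-k)u=k\lambda .$$

It follows that $u+v=\lambda$ and $z=u+\kappa v$. By Jensen's inequality in each class, the flow costs at least $\Phi_0(z)+\Phi_1(u)+\Phi_2(v)$. The value function is therefore (6).

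The graph is acyclic because $2i-j$ increases along every edge, where $(i,j)$ denotes the position. It is a plane subgraph of the triangular lattice within $[0,p]\times[0,k]$, so $s$ and $t$ lie on the outer face. Each edge cost is the value function of a scaled copy of a given block. Substituting these copies for the edges produces the required block. □

### 3.2. Adding One Piece

For an admissible curve $c$ and $\mu>0$, define the curve *frozen at $\mu$* by

$$c^{[\mu]}(\lambda):=\begin{cases}c(\lambda)&\lambda\le\mu,\\R(\mu)\lambda+\beta(\mu)&\lambda\ge\mu.\end{cases}$$

It is admissible, satisfies (3) with equality after $\mu$, and depends linearly on the restriction of $c$ to $[0,\mu]$. We synthesize $c$ by moving the freezing point to the right.

Let $c$ be admissible and nonconstant, and let $[\lambda_1,\lambda_2]$ be a flat or free interval. Write $R_i=R(\lambda_i)$, $\beta_i=\beta(\lambda_i)$, and $\tau=\lambda_1/\lambda_2$. The slope on the interval is $\theta R_1$ for some $0\le\theta<1$. Define

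$$\kappa^*:=\tau+\theta(1-\tau)\in(0,1).$$

By (4), $R_2=R_1(\tau^2+\theta(1-\tau^2))$. Substitution gives

$$\begin{aligned}c(\lambda_2)&=\beta_1+\kappa^*R_1\lambda_2,&\beta_2&=\beta_1+(1-\kappa^*)R_1\lambda_1,\\\kappa^*R_1-R_2&=\tau(1-\kappa^*)R_1,&\quad R_2-(\kappa^*)^2R_1&=\theta(1-\theta)(1-\tau)^2R_1 .\end{aligned}\tag{7}$$

**Lemma 4.** *Let $\kappa\in[\kappa^*,1)$ be rational, and put $a=R_1(1-\kappa^*/\kappa)$ and $a'=R_2-\kappa\kappa^*R_1$. If $a'\ge0$ and $c_0(\lambda):=c^{[\lambda_1]}(\lambda)-a\lambda$ is realizable, then so is $c^{[\lambda_2]}$. If $a,a'>0$ and $c_0$ is strictly realizable, then so is $c^{[\lambda_2]}$.*

**Proof.** Let $b'=\beta_2-\kappa\beta_1\ge0$. Apply Lemma 3 to a block for $c_0$, an edge of marginal cost $ax$, and an edge of marginal cost $a'x+b'$. The partial derivatives of the objective in (6) are

$$g_1=c_0(u+\kappa v)+au,\qquad g_2=\kappa\,c_0(u+\kappa v)+a'v+b' .$$

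A feasible pair $(u,v)$ is optimal if each positive coordinate has the smallest partial derivative. The new cost curve then has the value $\min\{g_1,g_2\}$ at $u+v$.

For $z\ge\lambda_1$, we have $c_0(z)=(\kappa^*/\kappa)R_1z+\beta_1$. Hence, whenever $u+\kappa v\ge\lambda_1$,

$$g_1=R_1u+\kappa^*R_1v+\beta_1,\qquad g_2=\kappa^*R_1u+R_2v+\beta_2 .\tag{8}$$

Since $\kappa\lambda_2\ge\lambda_1$, this applies on the whole segment from $(\lambda_1,0)$ to $(0,\lambda_2)$. By (7), $g_1=g_2=c(\lambda_1)$ at its first endpoint and $g_1=g_2=c(\lambda_2)$ at its second. The segment therefore consists of optimal pairs, and the new curve agrees with $c$ on $[\lambda_1,\lambda_2]$.

For $\lambda\le\lambda_1$, take $(u,v)=(\lambda,0)$. The difference $g_2-g_1=b'-(1-\kappa)c_0(\lambda)-a\lambda$ is nonincreasing in $\lambda$ and vanishes at $\lambda_1$. Thus the pair is optimal, and $g_1=c(\lambda)$.

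For $\lambda\ge\lambda_2$, take $(u,v)=(0,\lambda)$. By (7) and (8), $g_1-g_2=(\kappa^*R_1-R_2)(\lambda-\lambda_2)\ge0$. Thus the pair is optimal, and $g_2=R_2\lambda+\beta_2$. □

The unbounded piece needs only one further edge.

**Lemma 5.** *Let $c$ be admissible with slope $\alpha$ on $[\mu,\infty)$, where $\mu>0$. If $c^{[\mu]}$ is realizable, then so is $c$. If $\alpha>0$, the same holds for strict realizability.*

**Proof.** If $\alpha=R(\mu)$, the curves coincide. Otherwise, add a parallel edge of marginal cost $c(\mu)+\frac{\alpha R(\mu)}{R(\mu)-\alpha}x$. It leaves the curve unchanged up to $\mu$ and lowers the slope to $\alpha$ afterward. □

**Theorem 1.** *A function is the cost curve of an $s$-$t$ network with $a_e>0$ and $b_e\ge0$ for all edges if and only if it is an admissible curve with positive slopes. The network can be chosen planar and acyclic.*

**Proof.** Admissibility is necessary by Lemma 1. If all $a_e$ are positive, then $R>0$ by (5), so $c$ is nonconstant. On a flat piece, Lemma 2(i) would give the same flow for two different demands. Hence all slopes are positive.

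For the converse, Lemma 5 allows us to assume that the last piece is tight. We use induction on the number $L$ of pieces. For $L=1$, a single edge suffices. For $L>1$, the penultimate piece $[\lambda_1,\lambda_2]$ is free, and $c=c^{[\lambda_2]}$. Choose a rational $\kappa$ slightly larger than $\kappa^*$. In Lemma 4, we then have $a'>0$ by the last identity in (7), and $a$ is positive and smaller than every slope of $c^{[\lambda_1]}$.

Subtracting $a\lambda$ lowers both sides of (3) by $a$. Thus $c_0$ is admissible, has positive slopes, ends with a tight piece, and has at most $L-1$ pieces. It is strictly realizable by induction, and Lemma 4 completes the proof. □

## 4. Synthesis with Convex Costs

We now allow $a_e=0$, so that flat pieces can occur. For a flat interval, the condition $a'\ge0$ in Lemma 4 forces $\kappa=\lambda_1/\lambda_2$. The lemma therefore applies only when this ratio is rational. We first show that, between tight pieces, no other construction can do better.

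### 4.1. An Arithmetic Obstruction

For intuition, draw each edge as a rectangle of width $x_e$ and height $a_ex_e$. On a tight piece, the flow is an electrical flow, and in a planar network these rectangles tile a rectangle of width $\lambda$. During a flat piece, the rectangles of positive area do not change. A flat piece between tight pieces thus rearranges the same tiles into a rectangle of a different width. The following proof applies Dehn's invariant directly and does not need planarity.

**Lemma 6.** *If $Y$ is a rational polyhedron, then the cost curve of the instance is commensurable.*

**Proof.** Let $\psi:\mathbb R\to\mathbb R$ be $\mathbb Q$-linear, and apply it to vectors componentwise. Suppose that $\lambda>0$ belongs to a tight piece and that $\mathbf x=\lambda\mathbf y$ is optimal. The affine hull of the smallest face containing $\mathbf y$ is spanned by rational points $\mathbf y^1,\dots,\mathbf y^r$. Write $\mathbf x=\sum_i\nu_i\mathbf y^i$ with $\sum_i\nu_i=\lambda$. Then $\psi(\mathbf x)=\sum_i\psi(\nu_i)\mathbf y^i$, and Lemma 2(ii) gives

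$$\sum_e\psi(x_e)\,a_ex_e=\sum_i\psi(\nu_i)\,\lambda R(\lambda)=\frac{\psi(\lambda)}\lambda\cdot\lambda^2R(\lambda).\tag{9}$$

Now let $[\lambda_1,\lambda_2]$ be a flat piece between tight pieces. Equation (9) holds at both endpoints. Its left side is the same at both by Lemma 2(i), and so is the positive number $\lambda^2R(\lambda)$ by (4). Therefore $\psi(\lambda_1)/\lambda_1=\psi(\lambda_2)/\lambda_2$ for every $\psi$. If $\lambda_2/\lambda_1$ were irrational, we could choose $\psi(\lambda_1)=1$ and $\psi(\lambda_2)=0$, a contradiction. □

### 4.2. Realizing All Commensurable Curves

In the next two lemmas, $c$ is admissible and nonconstant.

**Lemma 7.** *Let $0<\lambda_1<\lambda_2$, and let $[\lambda_1,\lambda_2]$ be tight, free, or flat with $\lambda_2/\lambda_1\in\mathbb Q$. If $c^{[\lambda_1]}$ is realizable, then so is $c^{[\lambda_2]}$.*

**Proof.** For a tight interval, the two curves coincide. Otherwise, if $\kappa^*$ is rational, apply Lemma 4 with $\kappa=\kappa^*$. Here $a=0$, and $a'\ge0$ by (7). This covers the flat case.

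For a free interval, choose $0<\theta^-<\theta<\theta^+<1$ such that both numbers $\tau+\theta^\pm(1-\tau)$ are rational. Let $c_\pm$ agree with $c$ up to $\lambda_1$ and have slope $\theta^\pm R_1$ afterward. By the case just treated, both curves $c_\pm^{[\lambda_2]}$ are realizable. On $[0,\lambda_2]$, the curve $c$ is a convex combination of $c_-$ and $c_+$. Since freezing is linear, $c^{[\lambda_2]}$ is the same combination of the frozen curves. Scaling and series composition realize it. □

It remains to treat a flat interval of irrational ratio next to a free interval. We obtain it by composing two nearby curves of rational ratio in parallel. The free interval gives enough room to make their last pieces share an intercept, which keeps the composition tight.

**Lemma 8.** *Let $0<\lambda_0<\lambda_1<\lambda_2$. Suppose that one of $[\lambda_0,\lambda_1]$ and $[\lambda_1,\lambda_2]$ is flat and the other is free. If $c^{[\lambda_0]}$ is realizable, then so is $c^{[\lambda_2]}$.*

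**Proof.** Let $h_i=c(\lambda_i)$ and $\beta_i=\beta(\lambda_i)$. For $\boldsymbol\mu=(\mu_0,\mu_1,\mu_2)$ with $0<\mu_0<\mu_1<\mu_2$, let $c_{\boldsymbol\mu}$ be the curve whose graph consists of

1. the points $(\xi\mu_0,\,c(\xi\lambda_0))$ for $0\le\xi\le1$,
2. the two segments joining $(\mu_0,h_0)$, $(\mu_1,h_1)$, and $(\mu_2,h_2)$, and
3. the points $(\xi\mu_2,\ \beta_2+\xi(h_2-\beta_2))$ for $\xi\ge1$.

For $\boldsymbol\lambda=(\lambda_0,\lambda_1,\lambda_2)$, we have $c_{\boldsymbol\lambda}=c^{[\lambda_2]}$. By (2), the mean resistance $R_{\boldsymbol\mu}$ of $c_{\boldsymbol\mu}$ satisfies

$$\mu_2^2R_{\boldsymbol\mu}(\mu_2)=\mu_0(h_0-\beta_0)+(\mu_0+\mu_1)(h_1-h_0)+(\mu_1+\mu_2)(h_2-h_1).$$

The final ray is tight if and only if this equals $\mu_2(h_2-\beta_2)$, that is, if and only if

$$(h_1-\beta_0)\,\mu_0+(h_2-h_0)\,\mu_1=(h_1-\beta_2)\,\mu_2 .\tag{10}$$

We have $h_1-\beta_0\ge\lambda_0R(\lambda_0)>0$ and $h_2-h_0>0$. Since $\boldsymbol\lambda$ solves (10), the third coefficient is positive as well. The solutions with $\mu_1=\lambda_1$ therefore form a line through $\boldsymbol\lambda$ along which both $\mu_0$ and $\mu_2$ vary. Near $\boldsymbol\lambda$, the endpoint ratio of the flat interval is rational on a dense subset of this line.

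Choose $\boldsymbol\mu'$ and $\boldsymbol\mu''$ from this subset on opposite sides of $\boldsymbol\lambda$. Take them so close to $\boldsymbol\lambda$ that their coordinates are positive and increasing and that the free interval stays free. Then $c_{\boldsymbol\mu'}$ is admissible and equals its own freezing at $\mu_2'$. Its freezing at $\mu'_0$ is a scaled copy of $c^{[\lambda_0]}$. Two applications of Lemma 7 show that $c_{\boldsymbol\mu'}$ is realizable, and the same holds for $c_{\boldsymbol\mu''}$.

Write $\boldsymbol\lambda=w\boldsymbol\mu'+(1-w)\boldsymbol\mu''$ with $0<w<1$. The curves $c_{w\boldsymbol\mu'}$ and $c_{(1-w)\boldsymbol\mu''}$ are realizable by scaling. In each of the three parts of the graph, the abscissa is linear in $\boldsymbol\mu$ and the ordinate does not depend on $\boldsymbol\mu$. Hence the parallel composition of these two curves is $c_{\boldsymbol\lambda}$. □

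**Theorem 2.** *A function is the cost curve of an $s$-$t$ network with $a_e,b_e\ge0$ for all edges if and only if it is an admissible and commensurable curve. The network can be chosen planar and acyclic.*

**Proof.** Necessity follows from Lemmas 1 and 6. For sufficiency, we may assume that $c$ has at least two pieces. Cut the $\lambda$-axis at every breakpoint and at one interior point of every free piece.

A bounded flat piece of irrational ratio has a free neighbor, because $c$ is commensurable. Pair it with the adjacent part of that neighbor. This part is bounded, and it is paired only once because every free piece has been cut in two.

The curve frozen at the first cut is affine, so a single edge realizes it. Move the freezing point to the right, using Lemma 8 for each pair and Lemma 7 for each remaining bounded interval. At the last cut, Lemma 5 yields a block with cost curve $c$. □

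## 5. Several Sources and Multi-Commodity Flows

With several sources, the ratios of the supplies can take over the role of $\kappa$, as in Example 1. The arithmetic obstruction then disappears, and the networks become small.

**Theorem 3.** *The cost curves of (1), with arbitrary real demand vectors and $a_e,b_e\ge0$, are exactly the admissible curves. A curve with $L$ pieces can be obtained with one sink and $\mathcal O(L^2)$ edges.*

**Proof.** Necessity is Lemma 1, and a constant curve needs only one edge. Let $c$ be admissible and nonconstant. Fix $c(0)$, the first slope $\alpha_1>0$, and the breakpoints $\lambda_1<\dots<\lambda_{L-1}$. The admissible choices of the other slopes form the polytope

$$\{(\alpha_2,\dots,\alpha_L)\mid0\le\alpha_{i+1}\le R(\lambda_i)\text{ for }i=1,\dots,L-1\},$$

where $R(\lambda_i)$ is linear in $\alpha_1,\dots,\alpha_i$. Since $R(\lambda_i)>0$, a vertex satisfies exactly one inequality of each pair with equality. By Carathéodory's theorem, $c$ is a convex combination of at most $L$ curves without free pieces. Identifying the sinks of several networks adds their curves. It therefore suffices to obtain a curve without free pieces with $\mathcal O(L)$ edges.

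Let the flat pieces of such a curve be $[\mu_j,\mu_j']$ for $j=1,\dots,k$, in increasing order, where $\mu_k'=\infty$ is allowed. Put $\kappa_0=1$ and $\kappa_j=\kappa_{j-1}\mu_j/\mu_j'$. Take an edge $(v,t)$ of marginal cost $\alpha_1x+c(0)$, and give $v$ the supply $\kappa_k$. For each $j$, add a source with supply $\kappa_{j-1}-\kappa_j$, an edge of cost zero from it to $v$, and a direct edge from it to $t$ of constant marginal cost $\alpha_1\kappa_{j-1}\mu_j+c(0)$. These constants increase with $j$.

Route source $j$ through $v$ for $\lambda\le\mu_j$ and directly for $\lambda\ge\mu_j'$. In between, split its supply so that the flow $z$ on $(v,t)$ stays at $\kappa_{j-1}\mu_j$. This is possible because $\kappa_j\lambda\le\kappa_{j-1}\mu_j\le\kappa_{j-1}\lambda$ there. Every source uses only paths of minimum marginal cost, so the flow is optimal.

By (5), the resulting curve has $\lambda^2R(\lambda)=\alpha_1z^2$. This function equals $\alpha_1\lambda^2$ on the first piece, is constant on the prescribed flat pieces, and is proportional to $\lambda^2$ on the prescribed tight pieces. The target curve has the same properties, so the two curves have the same slopes by (4). They also agree at $\lambda=0$. □

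We turn to routing games. Consider a multi-commodity network, or a nonatomic congestion game with finitely many resources and populations. Let the latencies be $a_ex+b_e$ with $a_e,b_e\ge0$, and scale all demands by $\lambda$. Equilibria minimize $F$ [1], so their total travel time is $\lambda c(\lambda)$ by (5). The total travel time of an arbitrary load vector $\mathbf x$ is $\frac12F(2\mathbf x)$, so its minimum is $\frac12\Phi(2\lambda)$. This is the scaling relation used in [6, 15].

**Corollary 1.** *Suppose that the game has rational demands or that all $a_e$ are positive. Then there is a planar acyclic $s$-$t$ network with nonnegative affine latencies that has the same equilibrium total travel time and the same optimal total travel time for every $\lambda\ge0$.*

**Proof.** The cost curve of the game is admissible by Lemma 1. For rational demands, it is commensurable by Lemma 6. If all $a_e$ are positive, a nonconstant cost curve has no flat piece: Lemma 2(i) would make $\Phi$ constant on that piece, although $c>0$ there. In both cases Theorem 2 applies, and $c$ determines both total travel times. □

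Example 1 with irrational $\kappa$ shows that the hypothesis cannot be dropped.

Call $\lambda>0$ *efficient* if the equilibrium minimizes the total travel time. Once efficiency is lost, the demand must more than double before it returns. The next corollary shows that this is the only restriction on the spacing of efficient intervals.

**Corollary 2.** *In every game of the above kind, the set of efficient $\lambda$ has the form*

$$(0,w_1]\cup[u_2,w_2]\cup\dots\cup[u_k,w_k]\quad\text{with } w_1>0\text{ and }2w_{i-1}<u_i\le w_i\text{ for }i\ge2,$$

*where the last interval may be unbounded. Every such set occurs in a planar acyclic $s$-$t$ network with all $a_e>0$.*

**Proof.** For a constant cost curve, every $\lambda$ is efficient. Otherwise, note that $\int_0^{2\lambda}c^{[\lambda]}=2\lambda c(\lambda)$, and that $c\le c^{[\lambda]}$ because $c'\le R\le R(\lambda)$ after $\lambda$. Hence $\lambda$ is efficient if and only if $c=c^{[\lambda]}$ on $[\lambda,2\lambda]$, that is, if and only if $[\lambda,2\lambda]$ lies in a tight piece. Tight pieces are pairwise disjoint, and the first piece is tight. This gives the stated form.

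Conversely, let $c(\lambda)=\lambda$ on $[0,2w_1]$. Continue from each finite point $2w_i$ with slope $\frac12R(2w_i)$, and make $c$ tight on each $[u_i,2w_i]$. Theorem 1 realizes this curve. □

## 6. Size of Realizing Networks

Each application of Lemma 3 uses several copies of the previous block, so our $s$-$t$ networks grow quickly. We show that exponential size is unavoidable, even for strictly increasing curves. The reason is that the cost curve determines how fast the direction of the optimal flow turns. If the mean resistance drops substantially while this direction barely changes, the flow must be spread over many edges.

**Lemma 9.** *Let an $s$-$t$ network with $m$ edges have a nonconstant cost curve $c$. Let $0<\lambda<\mu$, where $\mu$ belongs to a tight piece. Put $\vartheta=c'/R$ and*

$$\Theta:=\int_\lambda^\mu\sqrt{\vartheta(\xi)(1-\vartheta(\xi))}\,\frac{\mathrm d\xi}\xi .$$

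*If $\Theta\le\pi/2$, then $m\ge\sqrt{R(\lambda)/R(\mu)}\,\cos\Theta$.*

**Proof.** Let $\mathbf z(\xi)=\mathbf A^{1/2}\mathbf x$, where $\mathbf x$ is optimal for $\xi$. By Lemmas 1 and 2(i), $\mathbf z$ is well defined, continuous, and piecewise linear. On an interval with an affine optimal solution, differentiating $\Phi=F(\mathbf x)$ twice gives $\|\mathbf z'\|^2=c'$. By (5) and (4), $\|\mathbf z\|^2=\xi^2R$ and $\mathbf z^\top\mathbf z'=\xi c'$. The squared speed of $\mathbf z/\|\mathbf z\|$ is therefore

$$\frac{\|\mathbf z'\|^2\|\mathbf z\|^2-(\mathbf z^\top\mathbf z')^2}{\|\mathbf z\|^4}=\frac{\vartheta(1-\vartheta)}{\xi^2}.$$

Thus the angle between $\mathbf z(\lambda)$ and $\mathbf z(\mu)$ is at most $\Theta$. If $\lambda\mathbf y$ and $\mu\tilde{\mathbf y}$ are optimal flows for $\lambda$ and $\mu$, this means

$$\mathbf y^\top\mathbf A\tilde{\mathbf y}\ge\sqrt{R(\lambda)R(\mu)}\,\cos\Theta .$$

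Removing cycles does not increase the cost, so we may assume that $\mathbf y$ and $\tilde{\mathbf y}$ are convex combinations of $s$-$t$ paths. In particular, $y_e\le1$ for all $e$. Each $s$-$t$ path $P$ in the support of $\tilde{\mathbf y}$ lies in the smallest face of $Y$ containing $\tilde{\mathbf y}$, so $\sum_{e\in P}a_e\tilde y_e=R(\mu)$ by Lemma 2(ii). Hence $a_e\tilde y_e\le R(\mu)$ for every edge, and $\mathbf y^\top\mathbf A\tilde{\mathbf y}\le mR(\mu)$. Combining the two bounds proves the claim. □

**Theorem 4.** *For every $k\ge1$, there is an admissible curve with $2k+1$ pieces, integer breakpoints, and positive rational slopes such that every $s$-$t$ network with $a_e,b_e\ge0$ and this cost curve has at least $2^{k-1}$ edges.*

**Proof.** Let $\varepsilon=1/(4k^2)$ and $c(\lambda)=\lambda$ on $[0,1]$. For $i=0,\dots,k-1$, give $c$ the slope $\varepsilon R(4^i)$ on $[4^i,2\cdot4^i]$, and make it tight on $[2\cdot4^i,4^{i+1}]$. Extend the last piece to infinity.

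Each of the $k$ free pieces multiplies $R$ by $(1+3\varepsilon)/4$, and $\vartheta\le4\varepsilon$ on it. On the tight pieces, $R$ is constant and $\vartheta=1$. For $\lambda=1$ and $\mu=4^k$, we obtain $\Theta\le2k\sqrt\varepsilon\,\ln2=\ln2$. Lemma 9 gives

$$m\ge2^k(1+3\varepsilon)^{-k/2}\cos(\ln2)\ge2^ke^{-3/8}\cos(\ln2)>2^{k-1}.\qquad□$$

By Theorems 1 and 3, this curve is realized both by an $s$-$t$ network and by a network with several sources and $\mathcal O(k^2)$ edges. The nested Braess graphs of [12] are small networks with exponentially long parametric solutions. Theorem 4 shows that a short cost curve can in turn require an exponentially large $s$-$t$ network.
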